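# Worst-case mean-square deviation of diffusion LMS in multitask networks without measurement exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the nodes of a network have different optimum vectors, diffusion LMS exchanges variance for bias. Chen and Richard described this exchange by a formula for the steady-state mean-square deviation (MSD) that rests on small step-size approximations. We remove these approximations, assuming data independent over nodes and time and an explicit step-size condition that does not involve the combination matrix. For the algorithm without measurement exchange, we determine the exact worst-case MSD under given bounds on covariance eigenvalues, fourth moments, noise power and task spread. The worst case ranges over all filter lengths and batch sizes, and the covariances need not commute. For every combination matrix on $N$ nodes, it is the value of a semidefinite program of order $3N$. For symmetric walk-regular matrices it has a closed form, which long one-sample filters attain asymptotically, and we find the largest possible error of the Chen–Richard formula. With measurement exchange, we prove an upper bound on the variance.

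## I. INTRODUCTION

Diffusion LMS lets a network estimate parameters from streaming data by alternating local updates with averaging between neighbors [2], [3]. Chen and Richard [1] studied its behavior when each node has its own optimum vector. Their main result is an approximate expression for the steady-state MSD, and its extensions [4], [5] also require small step sizes. A parallel literature measures the distance to the minimizer of the summed costs, through upper bounds or expansions in the step size [6]–[9]. Vogels, Hendrikx and Jaggi [10] solved exactly a model with identical isotropic covariances and a common optimum, and gave upper bounds for general costs. For deterministic problems, Hendrickx and Rabbat [11] showed that non-commuting Hessians can push the minimizer of a sum far from the individual minimizers. Zamani, Glineur and Hendrickx [12] found the sharp constant for this effect, and Colla and Hendrickx [13] computed worst cases of deterministic decentralized methods by semidefinite programming.

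These works leave open how large the MSD of a given multitask network can be. Bias and variance must be maximized together, because the bias itself generates gradient noise. To our knowledge, this maximum has not been determined before. We determine it for independent data and no measurement exchange, under the moment and step-size conditions of Section III, with the filter length and batch size left free. For symmetric walk-regular networks, such as uniformly weighted rings, tori and hypercubes, the answer depends on the network through two numbers only: the smallest eigenvalue of the combination matrix and the spectral average introduced in [10]. The same analysis turns the formula of [1] into a two-sided estimate whose upper constant is optimal for each of these networks.

## II. MULTITASK MODEL AND DIFFUSION LMS

At time $n$, node $k\in\{1,\dots,N\}$ receives a batch of $J$ observations
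$$d_{k,i}(n)=x_{k,i}^\top(n)\,w_k^*+z_{k,i}(n),\qquad i=1,\dots,J,$$
where $w_k^*\in\mathbb R^L$ is its task. Put
$$H_k(n)=\frac1J\sum_i x_{k,i}(n)x_{k,i}^\top(n),\qquad g_k(n)=\frac1J\sum_i x_{k,i}(n)z_{k,i}(n).$$
Adapt-then-combine (ATC) diffusion LMS can be written as
$$\begin{aligned}\psi_k(n)&=w_k(n)+\mu_k\sum_j c_{jk}\big[g_j(n)-H_j(n)(w_k(n)-w_j^*)\big],\\ w_k(n+1)&=\sum_\ell a_{\ell k}\,\psi_\ell(n).\end{aligned}\tag{1}$$
The matrices $A$ and $C$ are nonnegative, with $A^\top\mathbf 1=\mathbf 1$ and $C\mathbf 1=\mathbf 1$. We assume $c_k=\sum_jc_{jk}>0$. The choice $C=I$ means that no measurements are exchanged.

For $J=1$, (1) is the algorithm of [1]. Larger batches are also an instance of that algorithm, obtained by replacing each node with $J$ sensors that pool their measurements.

Let $\hat C$ have entries $\hat c_{jk}=c_{jk}/c_k$, and define
$$T_{jk}(n)=\mu_kc_kH_j(n),\qquad \xi_{jk}(n)=\mu_kc_k\,g_j(n).$$
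The adaptation step is then the convex combination
$$\psi_k(n)=\sum_j\hat c_{jk}\big[w_k(n)-T_{jk}(n)(w_k(n)-w_j^*)+\xi_{jk}(n)\big].\tag{2}$$
We write $T_{jk}=E\{T_{jk}(n)\}$ and $\tilde T_{jk}=T_{jk}(n)-T_{jk}$. When $C=I$, the double index $kk$ is shortened to $k$.

The quantity of interest is the steady-state MSD
$$\zeta^*=\lim_{n\to\infty}\frac1N\sum_kE\|w_k(n)-w_k^*\|^2 .$$
We say that the tasks have *spread at most* $r$ if
$$\frac1N\sum_k\Big\|w_k^*-\frac1N\sum_\ell w_\ell^*\Big\|^2\le r^2.\tag{3}$$

## III. WORST-CASE ANALYSIS OF ATC DIFFUSION LMS

The following assumptions hold throughout.

**Assumption 1** (Independence). The batches are independent over nodes and time, and identically distributed over time. The noise has zero mean given the regressors of its batch. The initial vectors are deterministic.

**Assumption 2** (Moments and step sizes). There are constants $0<p\le q$, $\eta>0$ and $s\ge0$ with
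$$p+q+\eta\le2\tag{4}$$
such that, whenever $c_{jk}>0$,
$$pI\preceq T_{jk}\preceq qI,\qquad E\{\tilde T_{jk}^2\}\preceq\eta\,T_{jk},\qquad E\|\xi_{jk}(n)\|^2\le s^2 .$$

The fourth-moment condition is of the type used in [14]. For example, take $C=I$, $J=1$ and zero-mean Gaussian regressors of covariance $R_k$. Then $p$ and $q$ bound the eigenvalues of $\mu_kR_k$, and one may take $\eta=\max_k\mu_k(\lambda_{\max}(R_k)+\operatorname{tr}R_k)$. Whenever $q+\eta<2$, condition (4) can be met by lowering $p$.

Set $\rho=1-p$ and $\delta=p(2-p-\eta)>0$. By (4), both $(1-t)^2$ and $(1-t)^2+\eta t$ are largest on $[p,q]$ at $t=p$. Hence
$$\|I-T_{jk}\|\le\rho,\qquad E\{(I-T_{jk}(n))^2\}\preceq(\rho^2+\eta p)I=(1-\delta)I.\tag{5}$$

Vectors without a node index are stacked over the nodes, and $\mathcal A=A\otimes I_L$. We call $A$ *walk-regular* if every power of $A$ has a constant diagonal. This holds whenever $A$ is invariant under a transitive group of node permutations.

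### A. Mean weight behavior

Let $m_k(n)=E\{w_k(n)\}$. Taking expectations in (1) and (2) gives an affine recursion with matrix
$$B=\mathcal A^\top\operatorname{diag}\Big\{I-\sum_j\hat c_{jk}T_{jk}\Big\}.$$
By (5), $B$ contracts the norm $\max_k\|m_k\|$ by the factor $\rho$. Thus $m(n)$ converges to the unique fixed point $m$, as in [1].

Denote the bias by $b_k=m_k-w_k^*$. For $C=I$ and $y_k=T_kb_k$, the fixed-point equation reads
$$w_k^*+b_k=\sum_\ell a_{\ell k}\,(w_\ell^*+b_\ell-y_\ell),\qquad k=1,\dots,N.\tag{6}$$
The matrices $T_k$ can be eliminated by a standard interpolation fact; see [12, Lemma 2.2].

**Lemma 1.** Given vectors $b_k$ and $y_k$, there is a symmetric matrix $T_k$ with $pI\preceq T_k\preceq qI$ and $y_k=T_kb_k$ if and only if
$$\|y_k\|^2+pq\,\|b_k\|^2\le(p+q)\,b_k^\top y_k.\tag{7}$$

*Proof.* Inequality (7) is equivalent to $\|y_k-\frac{p+q}2b_k\|\le\frac{q-p}2\|b_k\|$, which is clearly necessary. If it holds, then $y_k-\frac{p+q}2b_k=\tau Ob_k$ for some $0\le\tau\le\frac{q-p}2$, where $O$ is a reflection or the identity. Take $T_k=\frac{p+q}2I+\tau O$. ∎

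Suppose now that $A$ is doubly stochastic. Choose $\omega\in(0,1]$ such that
$$\|A-(1-\omega)I\|\le\omega,\qquad\text{and put}\qquad\chi=2-1/\omega\le1.\tag{8}$$
The value $\omega=1$ is always admissible. If $A\ne I$ is symmetric with smallest eigenvalue $\lambda$, we always take $\omega=(1-\lambda)/2$, so that
$$\chi=-\frac{2\lambda}{1-\lambda}.\tag{9}$$

For $\gamma\ge0$, let $\alpha=p+q+\gamma pq$ and
$$\Psi(\chi,\gamma)=\max_{p\le t\le q}\ \frac{4t(\alpha-t)}{pq\,(2-\chi t)^2}.\tag{10}$$
Here $2-\chi t>0$ because $q<2$. The derivative in $t$ has the sign of $2\alpha-(4-\chi\alpha)t$. The maximizer is therefore $q$ if $\chi\alpha\ge4$, and otherwise the point of $[p,q]$ nearest to $2\alpha/(4-\chi\alpha)$. If this last number lies in $[p,q]$, then
$$\Psi(\chi,\gamma)=\frac{\alpha^2}{2pq\,(2-\chi\alpha)}.\tag{11}$$

**Theorem 1** (Worst-case weighted bias). Let $C=I$, let $A$ be doubly stochastic, and let the tasks satisfy (3). For every $\gamma\ge0$,
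$$\frac1N\big(\|b\|^2+\gamma\,b^\top y\big)\le\Psi(\chi,\gamma)\,r^2.\tag{12}$$
If $A\neq I$ is symmetric and walk-regular, equality holds for some tasks and matrices $T_k$ in dimension $L=N$.

*Proof.* A common translation of the tasks does not affect (6), so we may assume $\|w^*\|^2\le Nr^2$. We may also assume $b\ne0$. Put $h=b^\top y>0$ and $t=\|y\|^2/h$. Since $pT_k\preceq T_k^2\preceq qT_k$, we have $t\in[p,q]$.

Let $\bar\psi=w^*+b-y$. By (6),
$$y+\omega\bar\psi=(\mathcal A^\top-(1-\omega)I)\bar\psi .$$
So (8) gives $\|y+\omega\bar\psi\|^2\le\omega^2\|\bar\psi\|^2$, that is, $\|y\|^2+2\omega\,y^\top\bar\psi\le0$. Substituting for $\bar\psi$, we obtain
$$(2-\chi t)\,h\le-2\,y^\top w^*\le2r\sqrt{Nth}.$$
Hence $h\le4Nr^2t/(2-\chi t)^2$. Summing (7) over $k$ gives $pq(\|b\|^2+\gamma h)\le(\alpha-t)h$, and (12) follows.

Now let $A\ne I$ be symmetric and walk-regular. The eigenspace of its smallest eigenvalue $\lambda<1$ has dimension $D\le N-1$. The orthogonal projector onto this space is a polynomial in $A$, so its diagonal is constant. Consequently, an $N\times D$ matrix whose columns form an orthonormal basis of the space has rows of equal length. Normalizing the rows gives unit vectors $\phi_k\in\mathbb R^D\subseteq\mathbb R^{N-1}$ with
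$$\sum_\ell a_{\ell k}\phi_\ell=\lambda\phi_k,\qquad\sum_k\phi_k=0.$$

For any $t\in[p,q]$, set
$$\theta=\frac{2rt}{2-\chi t},\qquad\beta=\frac\theta t\sqrt{\frac{(t-p)(q-t)}{pq}},$$
and define in $\mathbb R^{N-1}\times\mathbb R$
$$w_k^*=(-r\phi_k,\,0),\qquad b_k=(\theta\phi_k/t,\,\beta),\qquad y_k=(\theta\phi_k,\,0).\tag{13}$$
Then (3) and (7) hold with equality. Equation (6) reduces to $\theta/t-r=\lambda(\theta/t-r-\theta)$. By (9), this is $\theta/t-r=\chi\theta/2$, which is the definition of $\theta$.

Lemma 1 supplies the matrices $T_k$, and uniqueness of the fixed point shows that $b$ is the resulting bias. Finally,
$$\|b_k\|^2+\gamma\,b_k^\top y_k=\frac{\theta^2(\alpha-t)}{pq\,t}=\frac{4t(\alpha-t)\,r^2}{pq\,(2-\chi t)^2}.$$
Choose $t$ to be the maximizer in (10). ∎

Construction (13) extends the two-function example of [11] to a prescribed network. All nodes drift by $\beta$ in a direction in which their tasks agree.

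### B. Second-order behavior

Let $P(n)$ be the covariance matrix of $w(n)$, with $L\times L$ blocks $P_{k\ell}(n)$. Define
$$u_{jk}(n)=m_k(n)-w_j^*,\qquad f_{jk}(n)=\xi_{jk}(n)-\tilde T_{jk}\,u_{jk}(n).$$
The vector $f_{jk}(n)$ has zero mean and depends only on the current batch of node $j$. Its two terms are uncorrelated, so
$$E\|f_{jk}(n)\|^2\le\nu_{jk}(n):=s^2+\eta\,u_{jk}^\top(n)\,T_{jk}\,u_{jk}(n).\tag{14}$$

Subtracting its mean from (2) leaves
$$\sum_j\hat c_{jk}\big[(I-T_{jk}(n))(w_k(n)-m_k(n))+f_{jk}(n)\big].$$
Since $w(n)-m(n)$ is centered and independent of the current batches, $P(n+1)=\mathcal A^\top Q(n)\mathcal A$, where
$$\begin{aligned}Q_{k\ell}(n)={}&\sum_{i,j}\hat c_{ik}\hat c_{j\ell}\,E\{(I-T_{ik}(n))P_{k\ell}(n)(I-T_{j\ell}(n))\}\\&+\sum_j\hat c_{jk}\hat c_{j\ell}\,E\{f_{jk}(n)f_{j\ell}^\top(n)\}.\end{aligned}\tag{15}$$
This recursion is exact. We denote its linear part by $P\mapsto\mathcal K(P)$.

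Scalar comparison recursions for the individual node errors appear in [15]. To retain the full benefit of averaging, we track the nuclear norm $\|\cdot\|_*$ of every cross-covariance block. With $\circ$ the entrywise product, define $N\times N$ matrices by $Z(0)=0$ and
$$\begin{aligned}Z(n+1)&=A^\top\big[\rho^2Z(n)+\eta p\,(\hat C^\top\hat C)\circ Z(n)+F(n)\big]A,\\F_{k\ell}(n)&=\sum_j\hat c_{jk}\hat c_{j\ell}\sqrt{\nu_{jk}(n)\,\nu_{j\ell}(n)}.\end{aligned}\tag{16}$$
Let $Z^\varepsilon(n)$ be the solution of (16) with $\eta p$ and $F(n)$ both multiplied by $1-\varepsilon$. Finally, set
$$W=\sum_{i\ge1}\rho^{2i-2}\,A^i\circ A^i,\qquad\Omega=W(I-\eta pW)^{-1}=\sum_{i\ge0}(\eta p)^iW^{i+1}.\tag{17}$$
The last series converges because the column sums of $W$ are at most $1/(1-\rho^2)$ and $\eta p<1-\rho^2$.

**Theorem 2** (Transient and steady-state variance).

(a) For all $A$ and $C$, the sequences $P(n)$ and $Z(n)$ converge. In particular, $\zeta^*$ exists. For all $k$ and $n\le\infty$,
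$$\operatorname{tr}P_{kk}(n)\le Z_{kk}(n).$$

(b) If $C=I$, then
$$Z_{kk}(\infty)=\sum_\ell\Omega_{\ell k}\,(s^2+\eta\,b_\ell^\top y_\ell).$$

(c) If $C=I$, the bound in (a) is sharp for every $A$, in the following sense. Fix tasks, initial vectors and matrices $pI\preceq T_k^0\preceq qI$ in dimension $L_0$. Let $J$ satisfy
$$\varepsilon:=\frac{(L_0+2)q}{\eta J}<1.$$
Then there is a Gaussian model of larger dimension and batch size $J$ that satisfies both assumptions, has the same tasks and means padded with zeros, and obeys
$$\operatorname{tr}P_{kk}(n)\ge Z_{kk}^\varepsilon(n)\qquad\text{for all }k\text{ and }n\le\infty.$$
For each $n\le\infty$, $Z_{kk}^\varepsilon(n)\to Z_{kk}(n)$ as $\varepsilon\to0$.

*Proof.* (a) For random symmetric matrices $S,S'$ and any fixed matrix $X$,
$$\|E\{SXS'\}\|_*\le\|E\{S^2\}\|^{1/2}\,\|E\{S'^2\}\|^{1/2}\,\|X\|_*.\tag{18}$$
Indeed, by the singular value decomposition it suffices to treat $X=vv'^\top$ with unit vectors $v,v'$. The left side is then at most $E\{\|Sv\|\,\|S'v'\|\}$, and the Cauchy–Schwarz inequality applies.

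Consider the first sum in (15). For $i\ne j$, the two random factors are independent and may be replaced by their means. By (5), the expectation then has nuclear norm at most $\rho^2\|P_{k\ell}(n)\|_*$. For $i=j$, (5) and (18) give the factor $\rho^2+\eta p$ in place of $\rho^2$. The second sum is bounded by (14) and Cauchy–Schwarz. Therefore
$$\|Q_{k\ell}(n)\|_*\le\big(\rho^2+\eta p\,[\hat C^\top\hat C]_{k\ell}\big)\|P_{k\ell}(n)\|_*+F_{k\ell}(n).$$
As $A$ is nonnegative, induction gives $\|P_{k\ell}(n)\|_*\le Z_{k\ell}(n)$. For $k=\ell$, the nuclear norm is the trace.

The entries of $\hat C^\top\hat C$ are at most one. The same estimate thus shows that $\mathcal K$ contracts the norm $\max_{k,\ell}\|P_{k\ell}\|_*$ by the factor $1-\delta$. The linear part of (16) contracts $\max_{k,\ell}|Z_{k\ell}|$ by the same factor. Both driving terms converge because $m(n)$ does, so both sequences converge.

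(b) Let $z$ be the diagonal of $Z(\infty)$, and let $\nu_k=s^2+\eta b_k^\top y_k$. Then
$$Z(\infty)=\sum_{i\ge1}\rho^{2i-2}(A^i)^\top\operatorname{diag}\{\eta pz_k+\nu_k\}A^i.$$
Taking diagonals gives $z=W^\top(\eta pz+\nu)$, so $z=\Omega^\top\nu$.

(c) We append many slowly converging coordinates, which collect almost all the gradient noise. Let $M=\lfloor(\eta J-(L_0+1)q)/p\rfloor\ge1$ and $T_k=\operatorname{diag}\{T_k^0,pI_M\}$. Then
$$q+\operatorname{tr}T_k\le\eta J,\qquad Mp\ge(1-\varepsilon)\eta J.\tag{19}$$
Pad the tasks and initial vectors with zeros. Draw the regressors independently from $\mathcal N(0,T_k/\mu_k)$, and take independent Gaussian noise of variance $Js^2/(\mu_k\operatorname{tr}T_k)$. For symmetric $X$, the Gaussian moment formulas give
$$E\{\tilde T_kX\tilde T_k\}=\frac{T_kXT_k+\operatorname{tr}(T_kX)\,T_k}{J},\qquad E\{\xi_k\xi_k^\top\}=\frac{s^2\,T_k}{\operatorname{tr}T_k}.\tag{20}$$
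Taking $X=I$ and using (19) verifies Assumption 2. The means are the original ones padded with zeros, so the numbers $\nu_k(n)$ are unchanged.

Let $\Pi$ project onto the last $M$ coordinates, and put $Y_{k\ell}(n)=\operatorname{tr}(\Pi P_{k\ell}(n))$. Since $(I-T_\ell)\Pi(I-T_k)=\rho^2\Pi$, equation (15) yields
$$Y(n+1)=A^\top\big[\rho^2Y(n)+\operatorname{diag}\{e_k(n)\}\big]A,$$
where
$$e_k(n)=\operatorname{tr}\big(\Pi\,E\{\tilde T_kX_k\tilde T_k+\xi_k\xi_k^\top\}\big),\qquad X_k=P_{kk}(n)+u_k(n)u_k^\top(n).$$
By (19), (20) and $T_k\succeq p\Pi$,
$$e_k(n)\ge\frac{Mp}{J}\operatorname{tr}(T_kX_k)+\frac{Mp\,s^2}{\operatorname{tr}T_k}\ge(1-\varepsilon)\big(\eta p\,Y_{kk}(n)+\nu_k(n)\big).$$
Induction gives $Y(n)\ge Z^\varepsilon(n)$ entrywise. Since $\operatorname{tr}P_{kk}(n)\ge Y_{kk}(n)$, the lower bound follows.

For finite $n$, $Z^\varepsilon(n)$ is a polynomial in $\varepsilon$. For $n=\infty$, the argument of (b) shows that its diagonal is
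$$(1-\varepsilon)\big(I-(1-\varepsilon)\eta pW^\top\big)^{-1}W^\top\nu.\tag{21}$$
Both expressions are continuous at $\varepsilon=0$. ∎

Theorem 2(c) makes the variance extremal at all nodes at once without changing the bias. We can therefore maximize the two together.

Fix $p,q,\eta,s,r$ and let $C=I$. Define $\zeta_{\max}(A)$ as the supremum of $\zeta^*$ over all $L$, all $J$, and all models satisfying Assumptions 1 and 2 and the spread bound (3). Write
$$\Omega_\ell=\sum_k\Omega_{\ell k},\qquad\bar\Omega=\max_\ell\Omega_\ell.$$

**Theorem 3** (Worst-case steady-state MSD). Let $C=I$.

(a) For every combination matrix $A$,
$$\zeta_{\max}(A)=\sup\ \frac1N\sum_k\Big[\|b_k\|^2+\Omega_k\big(s^2+\eta\,b_k^\top y_k\big)\Big],\tag{22}$$
where the supremum is over $w_k^*,b_k,y_k\in\mathbb R^{3N}$ satisfying (3), (6) and (7). This is a semidefinite program in the Gram matrix of these $3N$ vectors.

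(b) If $A$ is doubly stochastic, then $\bar\Omega\le1/\delta$ and
$$\boxed{\ \zeta_{\max}(A)\le\Psi(\chi,\eta\bar\Omega)\,r^2+\bar\Omega\,s^2.\ }\tag{23}$$

(c) If $A\ne I$ is symmetric and walk-regular, with eigenvalues $\lambda_1,\dots,\lambda_N$, then **(23) is an equality**, with $\chi$ given by (9) and
$$\bar\Omega=\frac{W_0}{1-\eta pW_0},\qquad W_0=\frac1N\sum_{i=1}^N\frac{\lambda_i^2}{1-\rho^2\lambda_i^2}.\tag{24}$$
Moreover, for any fixed $J$ with $\varepsilon=(N+2)q/(\eta J)<1$, some Gaussian model of batch size $J$ in the class has
$$\zeta^*\ge\frac{1-\varepsilon}{1+\varepsilon\eta p\bar\Omega}\ \zeta_{\max}(A).\tag{25}$$

*Proof.* (a) We have $N\zeta^*=\|b\|^2+\operatorname{tr}P(\infty)$. By Theorem 2(a) and (b), $\zeta^*$ is at most the objective in (22) evaluated at the vectors of the model. These vectors satisfy the constraints and span at most $3N$ dimensions.

Conversely, take any feasible vectors. By Lemma 1 and uniqueness of the fixed point, $b$ is the bias produced by some admissible matrices $T_k^0$. Theorem 2(c), with $J\to\infty$, gives models whose MSD tends to the objective.

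The objective and constraints (3) and (7) are affine in the Gram matrix. So is (6), once it is written as the vanishing of a squared norm.

(b) The row sums of $W$ are now at most $1/(1-\rho^2)$, so (17) gives $\bar\Omega\le1/(1-\rho^2-\eta p)=1/\delta$. Since $b_k^\top y_k\ge0$, we may replace each $\Omega_k$ in (22) by $\bar\Omega$. Theorem 1 with $\gamma=\eta\bar\Omega$ then gives (23).

(c) Row $\ell$ of $A^i\circ A^i$ sums to $[A^{2i}]_{\ell\ell}=\operatorname{tr}(A^{2i})/N$. Every row of $W$ therefore sums to $W_0$, and every $\Omega_k$ equals the value in (24). The equality case of Theorem 1, inserted in (22), gives equality in (23).

For (25), apply Theorem 2(c) to the same example with $L_0=N$. By (21), the total variance is at least
$$\frac{(1-\varepsilon)W_0}{1-(1-\varepsilon)\eta pW_0}\sum_k\nu_k=\frac{(1-\varepsilon)\,\bar\Omega}{1+\varepsilon\eta p\bar\Omega}\sum_k\nu_k,$$
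while the bias is unchanged. ∎

Since $\eta p\bar\Omega\le\eta/(2-p-\eta)$, the factor in (25) tends to one as $q\to0$ with $N$ and $\eta$ fixed, even for $J=1$. This is the regime of long filters, in which $\operatorname{tr}R_k$ is much larger than $\lambda_{\max}(R_k)$.

The passage to Gram matrices in (a) is the performance-estimation technique of [13], [16], [17]. Theorem 2 is what makes it exact for this stochastic problem. The number $1/((1-\rho^2)W_0)$ is the effective number of neighbors of [10] at decay parameter $\rho^2$.

We finally return to the steady-state formula of [1, Theorem 4], as restated in [4, Corollary 2]. Its approximations replace the random matrices $T_{jk}(n)$ by their means. The resulting prediction is
$$\zeta^\circ=\frac1N\big(\|b\|^2+\operatorname{tr}P^\circ\big),\qquad P^\circ=BP^\circ B^\top+G,$$
where $G$ is the covariance of the measurement-noise term after combination. For $C=I$, $G=\mathcal A^\top\operatorname{diag}\{E\{\xi_k\xi_k^\top\}\}\mathcal A$.

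**Theorem 4** (Error of the small step-size formula). Let $C=I$. For every $A$ and all tasks,
$$\zeta^\circ\le\zeta^*\le(1+\eta q\bar\Omega)\,\zeta^\circ.\tag{26}$$
For each symmetric walk-regular $A\ne I$, no smaller factor is valid for all $L$, $J$ and models satisfying Assumptions 1 and 2.

*Proof.* Let $\Delta=P(\infty)-P^\circ$. Subtracting the equation for $P^\circ$ from that for $P(\infty)$ gives
$$\Delta=\mathcal K(\Delta)+\mathcal A^\top\operatorname{diag}\{S_k\}\mathcal A,\qquad S_k=E\{\tilde T_k(P_{kk}^\circ+b_kb_k^\top)\tilde T_k\}\succeq0.$$
The contraction $\mathcal K$ has the form $X\mapsto E\{B(n)XB^\top(n)\}$, with $B(n)=\mathcal A^\top\operatorname{diag}\{I-T_k(n)\}$. It preserves positive semidefiniteness, so iterating the equation from zero gives $\Delta\succeq0$.

The comparison used for Theorem 2(a) and (b) applies to this iteration with $\operatorname{tr}S_k$ in place of $\nu_k$. It gives $\operatorname{tr}\Delta\le\sum_k\Omega_k\operatorname{tr}S_k$. By Assumption 2, $\operatorname{tr}S_k\le\eta q(\operatorname{tr}P_{kk}^\circ+\|b_k\|^2)$, and (26) follows.

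For sharpness, take noiseless data and construction (13) with $r>0$ and $t=q$. Then $y=qb$ and $\zeta^\circ=\|b\|^2/N>0$. Apply Theorem 2(c) with $s=0$. As $J\to\infty$, $\zeta^*$ tends to $(1+\eta q\bar\Omega)\zeta^\circ$. ∎

Let $\kappa=q/p$. Since $W_0\ge1/(2Np)$, the worst relative error $(\zeta^*-\zeta^\circ)/\zeta^\circ$ on these networks is at least $\eta\kappa/(2N)$. Small values of $q$ and $\eta$ therefore do not by themselves make the formula accurate.

## IV. EXAMPLES

All values in this section are computed from closed-form expressions.

*A direct check.* Take two nodes with $L=J=1$, $C=I$ and $A=\frac12\mathbf 1\mathbf 1^\top$. Let the regressors be standard Gaussian, the tasks $\pm r$, the noise variance $\sigma^2$ and the step size $\mu\le1/2$. The common estimate has limiting mean zero, and its limiting variance solves
$$V=(1-2\mu+2\mu^2)V+\mu^2r^2+\mu^2\sigma^2/2.$$
Hence
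$$\zeta^*=r^2+\frac{\mu(\sigma^2+2r^2)}{4(1-\mu)},\qquad\zeta^\circ=r^2+\frac{\mu\sigma^2}{2(2-\mu)}.$$
The first value equals the right side of (23) with $p=q=\mu$, $\eta=2\mu$ and $s=\mu\sigma$. The second misses a term of first order in $\mu$. That term is the gradient noise caused by the task mismatch, which is also present in the analyses of [6], [9].

*Uniform averaging.* For $A=\frac1N\mathbf 1\mathbf 1^\top$ with $N\ge2$, we have $\chi=0$ and $\bar\Omega^{-1}=p(N(2-p)-\eta)$. If $\eta p\bar\Omega\le1-1/\kappa$, then (11) gives
$$\zeta_{\max}=\frac{(1+\kappa+\eta q\bar\Omega)^2}{4\kappa}\,r^2+\bar\Omega s^2.$$
As $\eta\to0$, the coefficient of $r^2$ becomes the square of the deterministic constant in [12, Theorem 5.1].

*When cooperation pays.* For $A=I$, Theorem 3(a) gives $\zeta_{\max}=s^2/\delta$. A symmetric walk-regular $A\ne I$ therefore has a smaller worst-case MSD than non-cooperative LMS if and only if
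$$\Psi(\chi,\eta\bar\Omega)\,r^2<\big(1/\delta-\bar\Omega\big)s^2.\tag{27}$$
The table evaluates this criterion for $N=10$, $p=0.01$, $q=0.25$ and $\eta=0.5$, for which $1/\delta\approx67.1$. Here $U=\frac1N\mathbf 1\mathbf 1^\top$.

| $A$ | $\bar\Omega$ | $\Psi$ | Threshold on $r^2/s^2$ in (27) | Factor in (26) |
|---|---|---|---|---|
| Ring, weights $1/3$ | 5.90 | 7.66 | 7.99 | 1.74 |
| $U$ | 5.15 | 7.10 | 8.73 | 1.64 |
| $0.9I+0.1U$ | 8.94 | 2.14 | 27.2 | 2.12 |
| $0.99I+0.01U$ | 31.8 | 0.293 | 121 | 4.97 |

*Measurement exchange.* No multiplicative upper bound like (26) holds for general $C$. Take three noiseless scalar nodes with standard Gaussian regressors, tasks $-1,0,1$, a small common step size, $J=1$ and $A=I$. Let $c_{11}=c_{12}=c_{32}=c_{33}=\frac12$ and $c_{22}=1$. Every node is asymptotically unbiased, so $\zeta^\circ=0$. However, node 2 is driven by the term $\frac\mu2(x_3^2(n)-x_1^2(n))$, so $\zeta^*>0$.

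## V. CONCLUSION AND PERSPECTIVES

Under Assumptions 1 and 2, and without measurement exchange, we determined the worst steady-state MSD of multitask diffusion LMS over all filter lengths and batch sizes, for every combination matrix. On symmetric walk-regular networks, this gives a closed form, an exact criterion for a worst-case gain from cooperation, and the optimal error factor for the formula of [1]. For $C\ne I$ we proved only an upper bound on the variance. The exact worst case with measurement exchange, or at a fixed filter length, remains open.

## REFERENCES

[1] Jie Chen and C. Richard, "Performance analysis of diffusion LMS in multitask networks," in *Proc. IEEE CAMSAP*, 2013.

[2] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: Formulation and performance analysis," *IEEE Trans. Signal Process.*, vol. 56, no. 7, 2008.

[3] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Trans. Signal Process.*, vol. 58, no. 3, 2010.

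[4] Jie Chen, C. Richard, and A. H. Sayed, "Diffusion LMS over multitask networks," *IEEE Trans. Signal Process.*, vol. 63, no. 11, 2015. arXiv:1404.6813.

[5] R. Nassif, S. Vlaski, C. Richard, and A. H. Sayed, "Learning over multitask graphs—Part II: Performance analysis," *IEEE Open J. Signal Process.*, vol. 1, 2020.

[6] Jianshu Chen and A. H. Sayed, "Distributed Pareto optimization via diffusion strategies," *IEEE J. Sel. Topics Signal Process.*, vol. 7, no. 2, 2013.

[7] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[8] E. G. Larsson and N. Michelusi, "Unified analysis of decentralized gradient descent: A contraction mapping framework," arXiv:2503.14353, 2025.

[9] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

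[10] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap (extended): The role of the topology in decentralized learning," arXiv:2301.02151, 2023.

[11] J. M. Hendrickx and M. G. Rabbat, "Stability of decentralized gradient descent in open multi-agent systems," in *Proc. IEEE CDC*, 2020.

[12] M. Zamani, F. Glineur, and J. M. Hendrickx, "On the set of possible minimizers of a sum of convex functions," arXiv:2403.05467, 2024.

[13] S. Colla and J. M. Hendrickx, "Automatic performance estimation for decentralized optimization," arXiv:2203.05963, 2022.

[14] F. Bach and E. Moulines, "Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n)," in *Proc. NIPS*, 2013.

[15] Jianshu Chen and A. H. Sayed, "Diffusion adaptation strategies for distributed optimization and learning over networks," *IEEE Trans. Signal Process.*, vol. 60, no. 8, 2012.

[16] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, 2014.

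[17] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.
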